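\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\z}{\mathbf z}

\begin{document}

\title{Limits of robust scale selection for geometric medians\\ on product manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometric median on a product manifold depends on the relative scales of the
factors, and unit invariance is obtained by choosing these scales from the data.
We determine how many outliers any such choice can tolerate. Call a selection
rule stable if, whenever the uncontaminated observations lie in a product of
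balls, the resulting median lies in the same balls enlarged by a fixed factor.
On every product of $K\ge2$ complete Riemannian manifolds, a rule that is stable
against $\ell$ outliers among $n$ observations exists if and only if
$\ell<n/(K+\sqrt K)$. For two factors the critical fraction is $1-1/\sqrt2$.
We also find the exact trade-off with the classical breakdown point. For two
factors, one of them Hadamard, stability against a fraction $\eps$ can be
combined with classical resistance to a fraction $\beta\ge\eps$ if and only if
$(1-\eps)(1-\beta)>1/2$. Both limits are exact in finite samples and are attained
by explicit unit-invariant rules based on radial quantiles. Among existing
rules, calibration by radial medians is not stable against four outliers,
whereas the balanced estimator is stable up to one quarter of the sample.
\end{abstract}

\section{Introduction}

The geometric median owes much of its popularity to a guarantee that needs no
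model. If a ball contains all but a fraction $\eps<1/2$ of the observations, then
the median lies in a concentric ball whose radius is larger by a factor depending
only on $\eps$. This holds in Hilbert and Banach spaces
\citep[Lemma~2.1]{minsker} and on complete Riemannian manifolds
\citep[Theorem~3.2]{yang}. It accounts for the breakdown point of one half
\citep{lopuhaa,fletcher} and underlies median-of-means estimation.

On a product manifold $M\times N$, the guarantee refers to a choice of metric.
\citet{park} studied the median for a fixed product metric. \citet{you}
considered the family
\begin{equation}\label{eq:dalpha}
 d_\alpha((p,q),(x,y))=\{\alpha d_M(p,x)^2+(2-\alpha)d_N(q,y)^2\}^{1/2},
 \qquad 0<\alpha<2,
\end{equation}
and showed that minimizing the median loss over $\alpha$ is degenerate. That paper
proposes two ways to select $\alpha$: calibration by marginal radial medians, and
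an equation that balances the contributions of the factors. Both have bounded
influence under regularity conditions. Bounded influence is a local property,
however, and does not control the effect of a positive fraction of outliers.

When the factors carry unrelated units, a ball in the product has no intrinsic
meaning. Its place is taken by a \emph{box}, that is, a product of balls with
arbitrary radii. This suggests a question about all selection rules at once. If
$\alpha$ may depend on the data in any way, against how many outliers can the
median be kept within a fixed multiple of every box that contains the remaining
observations? We call this property stability. The pair of marginal medians has
it up to one half, so one might expect a good choice of $\alpha$ to do as well.

The true threshold is $1-1/\sqrt2\approx0.293$, whatever the dimensions and
curvatures of the factors. More precisely, we obtain four results.

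\begin{enumerate}
\item \textbf{A limit for every scale rule.}
With $K$ factors, no rule is stable against $\ell\ge n/(K+\sqrt K)$ outliers.
Beyond this threshold there are samples on which the medians at all scales fail
simultaneously.

\item \textbf{An optimal calibration.}
Replacing the radial median by a suitable radial quantile gives stability for
every $\ell<n/(K+\sqrt K)$. We also characterize the attainable tolerances when
they differ between factors.

\item \textbf{The trade-off with classical breakdown.}
When some factor is a Hadamard manifold, stability against $\ell$ outliers and
classical resistance to $b\ge\ell$ outliers are compatible exactly when
\[
 b+(K-1)\ell+\sqrt{b^2+(K-1)\ell^2}<n.
\]

\item \textbf{Consequences for the existing rules.}
Radial-median calibration resists almost half of the sample in the classical
sense, and for that very reason is not stable against four outliers. On Hadamard
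products, the balanced estimator is stable up to one quarter, and its classical
breakdown point lies asymptotically between $1/4$ and $1/3$.
\end{enumerate}

Two lines of Euclidean work are close to ours. \citet{tyler} introduced a uniform
finite-sample breakdown point for projection-based statistics. He showed that the
median absolute deviation performs poorly in this sense and repaired it by
modifying the order statistic used. Our criterion and our first rule follow that
idea. The mechanism behind our bounds is related to cellwise contamination
\citep{alqallaf}, under which an orthogonally equivariant location estimator in
$\R^d$ has breakdown value at most $\lceil n/d\rceil/n$
\citep{raymaekers,hubert}. Our outliers are whole observations, and a median with
data-dependent scales need not be orthogonally equivariant. To our knowledge,
neither the sharp threshold nor the trade-off was known, even for the
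coordinatewise standardized spatial median in $\R^2$.

Section~\ref{sec:setup} defines the robustness criteria, and
Section~\ref{sec:nogo} states the impossibility results.
Sections~\ref{sec:quantile} and~\ref{sec:capped} construct the rules that match
them. Section~\ref{sec:existing} treats the two estimators of \citet{you}, and
Section~\ref{sec:conclusion} lists what remains open. All proofs are in the
appendix.

\section{Setup and robustness criteria}\label{sec:setup}

\subsection{Product medians and scale rules}

Let $\M=M_1\times\cdots\times M_K$, where $K\ge2$ and each $M_j$ is a complete
connected Riemannian manifold of positive dimension with distance $d_j$. A factor
is \emph{Hadamard} if it is also simply connected and has nonpositive sectional
curvature. For $w\in(0,\infty)^K$, put
\[
 d_w(m,z)=\Bigl\{\sum_{j=1}^K w_jd_j(m_j,z_j)^2\Bigr\}^{1/2}.
\]
The family \eqref{eq:dalpha} corresponds to $K=2$ and $w=(\alpha,2-\alpha)$.

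Fix $n\ge K$. A \emph{sample} is a tuple $\z=(z_1,\ldots,z_n)\in\M^n$ without ties
in any factor, so that $z_{ij}\ne z_{i'j}$ for $i\ne i'$. Independent observations
with nonatomic marginals have this property almost surely. The convention ensures
that our negative results are not artifacts of vanishing scale estimates.

A \emph{$w$-median} of $\z$ is a minimizer of $m\mapsto\sum_i d_w(m,z_i)$. One
exists by the Hopf--Rinow theorem. Medians of compactly supported laws are defined
in the same way. A \emph{scale rule} is a map $T=(T_1,\ldots,T_K)$ from samples to
$\M$ such that each $T(\z)$ is a $w$-median of $\z$ for some $w=w(\z)$. No
continuity or equivariance is assumed. A construction is \emph{unit invariant} if
its output is unchanged when each $d_j$ is multiplied by a positive constant.

\subsection{Resistance and stability}

A rule is \emph{$b$-resistant} if, for each sample $\z$, the points $T(\z')$ form
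a bounded set as $\z'$ ranges over the samples that differ from $\z$ in at most
$b$ observations. This is the classical replacement criterion of \citet{donoho}.
The bound may depend on $\z$ in any way.

Let $k=(k_1,\ldots,k_K)$ be a vector of positive integers. A rule is
\emph{$k$-stable with constant $C$} if, for every sample, every $j$, every
$o\in M_j$ and every $\rho>0$,
\begin{equation}\label{eq:stable}
 \#\{i:d_j(z_{ij},o)>\rho\}\le k_j
 \quad\Longrightarrow\quad
 d_j(T_j(\z),o)\le C\rho .
\end{equation}
We say \emph{$\ell$-stable} when $k=(\ell,\ldots,\ell)$. Write $B(o,\rho)$ for a
closed ball. Then $\ell$-stability is equivalent to the property in the
introduction: whenever all but at most $\ell$ observations lie in
$\prod_jB(o_j,\rho_j)$, the estimate lies in $\prod_jB(o_j,C\rho_j)$. To recover
\eqref{eq:stable} from the box form, take the other radii large enough to cover
the sample.

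An $\ell$-stable rule is $\ell$-resistant. For equivariant rules on Euclidean
factors, stability is exactly resistance with a uniform bound.

\begin{proposition}[Stability as uniform resistance]\label{prop:uniform}
Suppose that the factors are Euclidean and that $T$ commutes with all maps
$z\mapsto(c_jz_j+a_j)_{j\le K}$ with $c_j>0$. Then $T$ is $\ell$-stable if and
only if it is bounded on the set of samples with at least $n-\ell$ observations
in the unit ball.
\end{proposition}

All of our thresholds are expressed through one quantity. For a vector $k$ of
counts, of any length, let
\[
 \Delta(k)=n-\|k\|_1-\|k\|_2 .
\]

\section{Why stable scale selection fails beyond a threshold}\label{sec:nogo}

The origin of $\Delta$ is visible in a weighted Fermat problem on $\R^K$. Place
mass $\eps_j$ at a point of the $j$th positive axis, and the remaining mass at the
origin. The axes are orthogonal in every metric $d_w$. By the classical condition
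for an atom to be a median \citep[see][]{vardi}, the origin is a $w$-median if and
only if $\|\eps\|_1+\|\eps\|_2\le1$, regardless of $w$. A noisy version of this
configuration, with $\eps=(0.30,0.25)$, is the simulation design of \citet{you}.

This calculation does not yet constrain a scale rule. In a sample without ties,
the rule may choose weights so uneven that the spread within a cluster in one
factor dominates the distance between clusters in another. We use a shifted
configuration on which this freedom does not help.

\subsection{Escape of the whole median path}

Fix $\eps\in(0,1)^K$ with $\|\eps\|_1\le1$. For $0<\delta\le1$ and
$L\in[2,\infty)^K$, define the cubes
\[
 Q_0=[0,\tfrac12]^K,
 \qquad
 Q_j=L_je_j+[1,1+\delta]^K,\quad 1\le j\le K .
\]
A \emph{$(\delta,L)$-test law} is a probability measure $R$ on $\R^K$ that is
concentrated on these cubes and satisfies $|R(Q_j)-\eps_j|\le\delta$ for
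$1\le j\le K$. The distribution within each cube is arbitrary.

\begin{proposition}[Escape at all scales]\label{prop:escape}
Suppose that $\|\eps\|_1+\|\eps\|_2>1$. There is $\delta>0$, depending only on
$\eps$, such that for every $L$, every $(\delta,L)$-test law $R$ and every $w$,
each $w$-median $y$ of $R$ satisfies
\[
 \max_{j}\,y_j/L_j\ge\delta .
\]
\end{proposition}

Apart from a mass close to $\eps_j$, the $j$th marginal lies in $[0,2]$. Yet at
every scale some coordinate of the median is of the order of the outliers in that
factor. Since $\delta$ does not depend on a sample size, the proposition applies
to laws with densities and to large random samples from them.

\subsection{Two no-go theorems}

Every product manifold contains small flat boxes, namely products of geodesic
segments. Stability involves only ratios of distances within a factor, so the
test configuration can be shrunk into such a box. An additional argument settles
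the boundary case $\Delta=0$.

\begin{theorem}[Limit of stability]\label{thm:nogo}
If $\Delta(k)\le0$, then no scale rule on $\M$ is $k$-stable.
\end{theorem}

A similar obstruction arises when one factor is protected only in the classical
sense. Some hypothesis on the geometry is now needed, because resistance is
automatic on a compact product.

\begin{theorem}[Conflict with classical resistance]\label{thm:conflict}
Suppose that at least one factor is Hadamard, and let $1\le\ell\le b$. If the
vector $(b,\ell,\ldots,\ell)$ of length $K$ satisfies
$\Delta(b,\ell,\ldots,\ell)\le0$, then no scale rule is both $\ell$-stable and
$b$-resistant.
\end{theorem}

The next two sections show that neither theorem can be improved.

\section{Approach I: quantile calibration}\label{sec:quantile}

\subsection{A containment bound for boxes}

Suppose that the factors are standardized by the radii of a box. An observation
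outside the box can pull the median far only in the factors where it is outside.
The following lemma quantifies this, and allows several factors to share their
exceptional observations.

\begin{lemma}[Box containment]\label{lem:box}
Let $M_1,\ldots,M_K$ be metric spaces, with $K=1$ allowed. Fix $o\in\M$ and
$\sigma\in(0,\infty)^K$, and put $w_j=\sigma_j^{-2}$. Partition $\{1,\ldots,K\}$
into blocks $J_1,\ldots,J_G$. Suppose that, for each $g$, at most $k_g$
observations satisfy $d_j(z_{ij},o_j)>\sigma_j$ for some $j\in J_g$. If
$\Delta=\Delta(k_1,\ldots,k_G)>0$, then every $w$-median $m$ satisfies
\[
 d_w(m,o)\le\frac{2\sqrt K\,n}{\Delta}.
\]
\end{lemma}

For $K=1$ we have $\Delta=n-2k_1$, and the lemma is a version of the classical
guarantee for balls.

\subsection{The rule and its optimality}

Let $\widehat o_j$ be a geometric median of $z_{1j},\ldots,z_{nj}$ in $M_j$. For
$0\le t\le n-2$, define the radial quantile
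\[
 s_j(t)=\text{the $(n-t)$th smallest of }
 d_j(\widehat o_j,z_{1j}),\ldots,d_j(\widehat o_j,z_{nj}).
\]
It is positive because there are no ties. The \emph{quantile-calibrated median}
at level $k$ is any $w$-median with
\[
 w_j=s_j(k_j)^{-2}.
\]
This is the calibration of \citet{you} with a different order statistic. The
standardized distances $d_j/s_j(k_j)$ do not depend on units, so the rule is unit
invariant when nonunique minimizers are selected consistently.

\begin{theorem}[Stability of quantile calibration]\label{thm:quantile}
If $\Delta(k)>0$, then the quantile-calibrated median at level $k$ is $k$-stable
with constant $C=8\sqrt K\,\{n/\Delta(k)\}^2$.
\end{theorem}

The constant depends only on the fractions $k_j/n$. Together with
Theorem~\ref{thm:nogo}, this answers the question of the introduction.

\begin{corollary}[Exact stability region]\label{cor:region}
A $k$-stable scale rule exists if and only if $\|k\|_1+\|k\|_2<n$. In particular,
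for $\ell\ge1$, an $\ell$-stable scale rule exists if and only if
\[
 \ell<\frac{n}{K+\sqrt K}.
\]
\end{corollary}

For two factors, the largest tolerance is approached as the level of the radial
quantile decreases to $1/\sqrt2\approx0.707$. The upper quartile is a convenient
choice within the stable range.

\section{Approach II: capped calibration}\label{sec:capped}

More than $\ell$ outliers can inflate the scale $s_j(\ell)$ without bound. To
resist $b\ge\ell$ outliers, we cap it by a multiple of the more resistant scale
$s_j(b)$. The multiple is chosen so that all capped factors share a single set of
at most $b$ exceptional observations.

Let $\tau$ be the $(n-b)$th smallest of the numbers
\[
 \max_{1\le j\le K}\frac{d_j(\widehat o_j,z_{ij})}{s_j(b)},
 \qquad i=1,\ldots,n .
\]
The \emph{capped-calibrated median} is any $w$-median with
\begin{equation}\label{eq:capped}
 w_j=\sigma_j^{-2},
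 \qquad
 \sigma_j=\min\{s_j(\ell),\ \tau s_j(b)\}.
\end{equation}
This rule is again unit invariant. It requires the $K$ marginal medians, some
order statistics, and one product median. Since $\tau\ge1$, it reduces to quantile
calibration when $b=\ell$.

\begin{theorem}[Simultaneous stability and resistance]\label{thm:capped}
Let $1\le\ell\le b$, and suppose that $\Delta=\Delta(b,\ell,\ldots,\ell)>0$. Then
the capped-calibrated median is $b$-resistant, and it is $\ell$-stable with
constant $8\sqrt K\,(n/\Delta)^2$.
\end{theorem}

Theorem~\ref{thm:conflict} supplies the converse.

\begin{corollary}[Exact robustness frontier]\label{cor:frontier}
Suppose that at least one factor is Hadamard, and let $1\le\ell\le b\le n$. A
scale rule that is both $\ell$-stable and $b$-resistant exists if and only if
\[
 b+(K-1)\ell+\sqrt{b^2+(K-1)\ell^2}<n .
\]
For $K=2$, the condition is equivalent to
\begin{equation}\label{eq:frontier}
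 \Bigl(1-\frac{\ell}{n}\Bigr)\Bigl(1-\frac bn\Bigr)>\frac12 .
\end{equation}
\end{corollary}

In terms of $(\ell/n,b/n)$, the two-factor frontier runs from $(0,1/2)$ through
$(1/6,2/5)$ and $(1/4,1/3)$ to the point where both fractions equal $1-1/\sqrt2$.

\section{The scale-calibrated and balanced medians}\label{sec:existing}

We now locate the two estimators of \citet{you} relative to the frontier. In this
section $K=2$, and we write $z_i=(X_i,Y_i)$ and $m=(p,q)$.

\subsection{Calibration by radial medians}

The scale-calibrated median uses $w_j=\widehat s_j^{\,-2}$, where $\widehat s_j$ is
a sample median of the distances $d_j(\widehat o_j,z_{ij})$.

\begin{corollary}[Instability of radial-median calibration]\label{cor:calibrated}
Let $n\ge11$, and suppose that one factor is Hadamard. The scale-calibrated median
is $(\lceil n/2\rceil-2)$-resistant, but it is not $4$-stable. The same is true of
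every rule that keeps $\alpha$ in a fixed compact subinterval of $(0,2)$.
\end{corollary}

The failure also occurs for laws with densities. Fix any $0<\eps<1/2$. On
$\R\times\R$, take the mixture of the uniform laws on the squares of side $2$
centered at
\[
 (0,0),\qquad(L,0),\qquad(0,L^2),
\]
with weights $(1-\eps)/2$, $(1-\eps)/2$ and $\eps$. More than half of each
marginal lies in $[-1,1]$, so the population radial medians $s_1,s_2$ do not
depend on $L$ once $L$ is large. Put $\lambda=s_2/s_1$ and $y=(\lambda p,q)/L$.
After normalization and subtraction of a constant, the calibrated objective
converges locally uniformly, as $L\to\infty$, to
\[
 \frac{1-\eps}{2}\bigl\{|y|+|y-(\lambda,0)|\bigr\}-\eps y_2 .
\]
The unique minimizer of this function is
$(\lambda/2)\,(1,\ \eps/\sqrt{1-2\eps})$. By convexity the minimizers converge,
and hence
\[
 q\sim\frac{\lambda\eps}{2\sqrt{1-2\eps}}\,L .
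\]
Regard the third square as contamination. All clean values of $Y$ lie in $[-1,1]$,
but the bias in $q$ grows with the separation of the clean clusters in the
\emph{other} factor.

\subsection{The balanced estimating equation}

Suppose that both factors are Hadamard. For $m$ distinct from the observations,
put
\[
 U_i=\frac{\sqrt\alpha\,\log_pX_i}{d_\alpha(m,z_i)},
 \qquad
 V_i=\frac{\sqrt{2-\alpha}\,\log_qY_i}{d_\alpha(m,z_i)} .
\]
Since $|U_i|^2+|V_i|^2=1$, the balanced equations of \citet{you} take the form
\begin{equation}\label{eq:balanced}
 \sum_iU_i=0,\qquad\sum_iV_i=0,\qquad\sum_i|U_i|^2=\frac n2 .
\end{equation}
They are a two-block analogue of the equations of \citet{hettmansperger}. The next
theorem concerns the full set of solutions $(m,\alpha)$ and presupposes neither
existence nor uniqueness.

\begin{theorem}[Robustness of the balanced estimator]\label{thm:balanced}
Let $M_1$ and $M_2$ be Hadamard manifolds.
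\begin{enumerate}
\item[(a)] Let $\eps=\ell/n<1/4$. If $B(o,\rho)\subset M_1$ contains all but at
most $\ell$ of the $X_i$, then every solution of \eqref{eq:balanced} satisfies
\[
 d_1(p,o)\le\frac{1-2\eps}{\sqrt{1-4\eps}}\,\rho .
\]
The corresponding bound holds in the second factor.
\item[(b)] If $n$ and $\ell$ are even and $n/4<\ell<n/2$, then no bound of the
form $d_1(p,o)\le C\rho$ holds for all such samples, balls and solutions.
\item[(c)] Let $n/3<b<n/2-1$. For every sample and every bounded set
$S\subset\M$, one can replace $b$ observations so that no solution has $m\in S$.
\end{enumerate}
\end{theorem}

Part (a) adapts the cone argument of \citet{minsker}, and its constant is his
Hilbert-space constant at contamination level $2\eps$. Part (c) is analogous to
the bound $1/(d+1)$ of \citet{maronna} for $M$-estimators of scatter. For $n\ge5$,
the values $\ell=\lceil n/4\rceil-1$ and $b=\lfloor n/3\rfloor$ satisfy
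\eqref{eq:frontier}. Capped calibration therefore matches the stability level in
(a) while resisting one third of every sample. The balanced estimator has the
smaller stability constant in our bounds.

\section{Conclusion}\label{sec:conclusion}

A product median couples its factors, and no choice of scales can keep the
exceptional observations of different factors from acting together. Their joint
effect is measured by $\|k\|_1+\|k\|_2$. The first term counts the observations
lost from the central box, and the second is the resultant of their pulls in
orthogonal directions. This quantity determines both the best possible stability
and its cost in classical breakdown point.

For practice, the results single out the level of the radial quantile as the
robustness parameter of calibration. The radial median favors classical resistance
and gives up stability. A higher quantile restores stability, and the cap in
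\eqref{eq:capped} recovers as much classical resistance as any rule can have.

Three questions are left open. We have not determined the smallest stability
constant inside the feasible region. We have not compared the asymptotic
efficiencies of the rules on the frontier. Finally, we do not know whether
Theorem~\ref{thm:conflict} remains true when the Hadamard factor is replaced by an
arbitrary noncompact one.

\appendix
\section{Auxiliary geometric lemmas}\label{app:aux}

\subsection{Reduction to a flat box}

In each factor choose a point $a_j$ and a radius $\eta_j$ such that the open ball
$O_j$ of radius $\eta_j$ about $a_j$ has three properties:
\begin{enumerate}
\item[(i)] any two points of $O_j$ are joined by a unique minimizing geodesic,
which stays in $O_j$;
\item[(ii)] for every $x\in O_j$, the function $d_j(\cdot,x)^2$ is smooth and
strictly geodesically convex on $O_j$;
\item[(iii)] there is a distance-preserving geodesic
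$\gamma_j:(-\eta_j,\eta_j)\to O_j$ with $\gamma_j(0)=a_j$.
\end{enumerate}
Every sufficiently small radius has these properties. In a Hadamard manifold one
may also take $\eta_j=\infty$.

\begin{lemma}[Flat reduction]\label{lem:flat}
Let $x_1,\ldots,x_n\in\R^K$ and $c_j>0$ satisfy $c_j|x_{ij}|<\eta_j$, and put
$z_{ij}=\gamma_j(c_jx_{ij})$. If a $w$-median $m$ of $\z$ lies in $\prod_jO_j$,
then $m_j=\gamma_j(c_jy_j)$ for all $j$, where $y$ is a median of
$x_1,\ldots,x_n$ for the weights $(w_jc_j^2)_{j\le K}$.
\end{lemma}

\begin{proof}
If $m$ is an observation, then it has the stated form for some $y$. Otherwise all
$r_i=d_w(m,z_i)$ are positive. Differentiating the objective in the $j$th factor
shows that $m_j$ is a critical point of
$f_j=\sum_ir_i^{-1}d_j(\cdot,z_{ij})^2$. Let
$y_j=\sum_ir_i^{-1}x_{ij}/\sum_ir_i^{-1}$. Since
$\log_{\gamma_j(s)}\gamma_j(t)=(t-s)\gamma_j'(s)$, the point $\gamma_j(c_jy_j)$ is
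also critical for $f_j$. The two points coincide by strict convexity.

In either case, (iii) shows that $y$ minimizes the Euclidean objective over the
open box $\{y':c_j|y_j'|<\eta_j\text{ for all }j\}$. A local minimizer of a convex
function is a global one.
\end{proof}

\subsection{Limiting directions at arbitrary weights}

Let $y$ be a $w$-median of a compactly supported law $R$ on $\R^K$. Normalize $w$
so that $\max_jw_j=1$, and put
\[
 \Lambda=\operatorname{diag}(\sqrt{w_1},\ldots,\sqrt{w_K}),
 \qquad
 r(x)=|\Lambda(x-y)| .
\]
The subgradient condition at $y$ provides a function $u$ with $|u|\le1$ such that
\begin{equation}\label{eq:foc}
 \Lambda(x-y)=r(x)u(x),
 \qquad
 \int u\,dR=0 .
\end{equation}
If $y$ is outside the support of $R$, then \eqref{eq:foc} gives the identity of
\citet{weiszfeld},
\begin{equation}\label{eq:weiszfeld}
 y\int r^{-1}\,dR=\int x\,r(x)^{-1}\,dR(x).
\end{equation}
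In particular, medians of test laws have nonnegative coordinates. The weights
enter \eqref{eq:weiszfeld} only through the scalar $r$, so the identity remains
informative when $\Lambda$ degenerates.

\begin{lemma}[Directions of the outer cubes]\label{lem:directions}
Fix $\eps$. Consider a sequence of $(\delta,L)$-test laws $R$, weights $w$ and
$w$-medians $y$ along which $\delta\to0$ and $\max_jy_j/L_j\to0$. Then there are
unit vectors $v_1,\ldots,v_K$ with nonnegative coordinates such that, along a
subsequence,
\[
 \int_{Q_0}u\,dR\to-v,
 \qquad
 v=\sum_{j=1}^K\eps_jv_j .
\]
Moreover, $|v|\ge\|\eps\|_2$. If equality holds, then every coordinate of $v$ is
positive.
\end{lemma}

\begin{proof}
We suppress the sequence index. Let $x_*$ minimize $r$ over $Q_0$, and put
$r_*=r(x_*)$. For $1\le j\le K$, define
\[
 g_j=\Lambda(\one+L_je_j-x_*),
 \qquad \one=(1,\ldots,1).
\]
Every coordinate of $\one+L_je_j-x_*$ is at least $1/2$. Hence $g_j$ has
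nonnegative coordinates and $|g_j|\ge|\Lambda\one|/2$. For $x\in Q_j$, it follows
that
\begin{equation}\label{eq:direction}
 |\Lambda(x-y)-g_j|\le\delta|\Lambda\one|+r_*\le2\delta|g_j|+r_* .
\end{equation}

We claim that $r_*/|g_j|\to0$. Only the terms with $r_*>0$ need attention. For
these, $y\notin Q_0$. Eventually $y_j<L_j$ for all $j$, so $y$ lies in no other
cube either, and \eqref{eq:weiszfeld} applies. Put
\[
 W_j=\int_{Q_j}r^{-1}\,dR\quad(0\le j\le K),
 \qquad
 W=\sum_{j=0}^KW_j .
\]
For $j\ge1$, the $j$th coordinate of \eqref{eq:weiszfeld} gives $y_jW\ge L_jW_j$.
Thus $W_j/W\to0$ for every $j\ge1$, and therefore $W_0/W\to1$ and $W_j/W_0\to0$.
On the other hand, $W_0\le1/r_*$, and \eqref{eq:direction} gives
$r\le3|g_j|+r_*$ on $Q_j$. Consequently,
\[
 R(Q_j)\,\frac{r_*}{3|g_j|+r_*}\le\frac{W_j}{W_0}\to0 .
\]
Since $R(Q_j)\to\eps_j>0$, the claim follows.

Pass to a subsequence along which $g_j/|g_j|\to v_j$ for each $j$. By
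\eqref{eq:direction} and the claim, $\sup_{Q_j}|u-v_j|\to0$. The limit of
$\int_{Q_0}u\,dR$ now follows from \eqref{eq:foc}.

The inner products $\langle v_j,v_{j'}\rangle$ are nonnegative, so
$|v|\ge\|\eps\|_2$. Equality forces the $v_j$ to be pairwise orthogonal. They then
have disjoint supports, and since there are $K$ of them, they are the coordinate
vectors in some order. Every coordinate of $v$ is then positive.
\end{proof}

\subsection{Test samples and the boundary case}

Let $k$ be a vector of $K$ positive integers with
\begin{equation}\label{eq:range}
 \|k\|_1\le n\le\|k\|_1+\|k\|_2 .
\end{equation}
Partition $\{1,\ldots,n\}$ into $I_0,\ldots,I_K$, with $|I_j|=k_j$ for $j\ge1$ and
$|I_0|=n_0=n-\|k\|_1$. For $0<\delta\le1$ and $L\in[2,\infty)^K$, define the
\emph{test sample}
\begin{equation}\label{eq:test}
 x_i=
 \begin{cases}
 \bigl(\frac{i}{2n},\ \frac12-\frac{i}{2n},\ \ldots,\ \frac12-\frac{i}{2n}\bigr),
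   & i\in I_0,\\[3pt]
 \bigl(1+\frac{i\delta}{n}\bigr)\one+L_je_j, & i\in I_j,\ j\ge1 .
 \end{cases}
\end{equation}
It has no ties, and its empirical measure is a $(\delta,L)$-test law for
$\eps=k/n$. Its $j$th coordinates lie in $[0,L_j+2]$, and all but $k_j$ of them
lie in $[0,2]$.

\begin{lemma}[Finite-sample escape]\label{lem:finite}
Under \eqref{eq:range}, there is no sequence of test samples, weights $w$ and
$w$-medians $y$ along which $\delta\to0$, $\max_jy_j/L_j\to0$, and $y_2$ is
bounded.
\end{lemma}

\begin{proof}
Suppose that such a sequence exists. Pass to a subsequence as in
Lemma~\ref{lem:directions}, along which also $\Lambda\to\Lambda_\infty$. Then
$n^{-1}\sum_{i\in I_0}u(x_i)\to-v$, so
\[
 \frac{\|k\|_2}{n}\le|v|\le\frac{n_0}{n}\le\frac{\|k\|_2}{n}.
\]
Equality holds throughout. Thus $n_0=\|k\|_2>1$, and every coordinate of $v$ is
positive. The vectors $u(x_i)$, $i\in I_0$, have norm at most one, and their
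average tends to the unit vector $-v/|v|$. Hence each of them tends to $-v/|v|$.

For $i\in I_0$, the second coordinate of $r(x_i)u(x_i)=\Lambda(x_i-y)$ is bounded.
The second coordinate of $u(x_i)$ has a nonzero limit, so $r(x_i)$ is bounded. For
distinct $i,i'\in I_0$, the vector
\[
 \Lambda_\infty(x_i-x_{i'})=\lim\,\{r(x_i)u(x_i)-r(x_{i'})u(x_{i'})\}
\]
is therefore a multiple of $v$. It is nonzero, because some diagonal entry of
$\Lambda_\infty$ equals one and there are no ties. So all its coordinates are
nonzero and have the same sign. This is impossible, since the first two
coordinates of $x_i-x_{i'}$ have opposite signs by \eqref{eq:test}.
\end{proof}

\section{Proofs}

\noindent\textbf{Proof of Proposition~\ref{prop:uniform}.}
Stability implies boundedness on the stated set, by \eqref{eq:stable} with $o=0$
and $\rho=1$. Conversely, let $C'$ bound $|T|$ on that set. Suppose that
$B(o,\rho)\subset M_j$ misses at most $\ell$ of the $z_{ij}$. Apply
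$x\mapsto(x-o)/(2\rho)$ in the $j$th factor, and shrink the other factors until
the observations with $z_{ij}\in B(o,\rho)$ lie in the unit ball. Equivariance
gives $|T_j(\z)-o|\le2C'\rho$.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:escape}.}
If no $\delta$ works, there is a sequence as in Lemma~\ref{lem:directions}. Since
$R(Q_0)\to1-\|\eps\|_1$ and $|u|\le1$, the lemma gives
$\|\eps\|_2\le|v|\le1-\|\eps\|_1$. This contradicts the hypothesis.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:nogo}.}
Suppose that $T$ is $k$-stable with constant $C$. If $\|k\|_1>n$, decrease the
entries of $k$ until $\|k\|_1=n$. They can be kept positive because $n\ge K$, and
stability is preserved. We may therefore assume \eqref{eq:range}.

Choose finite radii $\eta_j$ as in Appendix~\ref{app:aux}. For $t\ge2$, take the
test sample \eqref{eq:test} with $\delta=1/t$ and all $L_j=t$. Embed it in $\M$ by
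\[
 z_{ij}=\gamma_j(c_jx_{ij}),
 \qquad
 c_j=\frac{\eta_j}{t+3}.
\]
The ball $B(a_j,2c_j)$ misses at most $k_j$ of the $z_{ij}$, so
$d_j(T_j(\z),a_j)\le2Cc_j$. For large $t$ this is less than $\eta_j$. By
Lemma~\ref{lem:flat}, $T_j(\z)=\gamma_j(c_jy_j)$, where $y$ is a median of the test
sample for some weights, and $|y_j|\le2C$ for every $j$. Letting $t\to\infty$
contradicts Lemma~\ref{lem:finite}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:conflict}.}
Relabel the factors so that $M_1$ is Hadamard. Suppose that $T$ is $b$-resistant
and $\ell$-stable with constant $C$. As in the preceding proof, there is a vector
$k$ of positive integers satisfying \eqref{eq:range}, with $k_1\le b$ and
$k_j\le\ell$ for $j\ge2$.

Take $\eta_1=\infty$ and $c_1=1$. For large $t$, put $\delta=1/t$. For $j\ge2$,
put $L_j=t$ and $c_j=\eta_j/(t+3)$ with $\eta_j$ finite. Embed the test sample as
before, leaving $L_1\ge2$ free. Stability places $T_j(\z)$ in $O_j$ for $j\ge2$,
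and $O_1=M_1$. By Lemma~\ref{lem:flat}, $T(\z)$ corresponds to a median $y$ of the
test sample, with $|y_j|\le2C$ for $j\ge2$.

For fixed $t$, varying $L_1$ changes only the $k_1\le b$ observations indexed by
$I_1$. Resistance gives a finite number $H(t)$ such that $|y_1|\le H(t)$ for all
$L_1$. Choose $L_1=t\{1+H(t)\}$. As $t\to\infty$, we have $\delta\to0$ and
$\max_jy_j/L_j\to0$, while $y_2$ stays bounded. This contradicts
Lemma~\ref{lem:finite}.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:box}.}
Define vectors in $\R^K$ by
\[
 D=\bigl(d_j(m_j,o_j)/\sigma_j\bigr)_{j\le K},
 \qquad
 \xi_i=\bigl(d_j(z_{ij},o_j)/\sigma_j\bigr)_{j\le K}.
\]
Then $|D|=d_w(m,o)$ and $|\xi_i|=d_w(z_i,o)$. The triangle inequality in each
factor gives $d_w(m,z_i)\ge|\xi_i-D|$.

Let $E_i$ be the union of the blocks that contain some $j$ with $\xi_{ij}>1$. Let
$\xi_i'$ agree with $\xi_i$ on $E_i$ and vanish elsewhere. Since
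$|\xi_i-\xi_i'|\le\sqrt K$,
\[
 d_w(m,z_i)-d_w(o,z_i)\ge|\xi_i'-D|-|\xi_i'|-2\sqrt K .
\]
At least $n-\|k\|_1$ observations have $E_i=\emptyset$, and for them
$|\xi_i'-D|-|\xi_i'|=|D|$. For the others, write $D_E$ for the coordinate
projection of $D$ onto a set $E$. Then
\[
 |\xi_i'-D|-|\xi_i'|
 \ge|\xi_i'-D_{E_i}|-|\xi_i'|
 \ge-|D_{E_i}|
 \ge-\sum_{g:\,J_g\subset E_i}|D_{J_g}| .
\]
The block $J_g$ is contained in at most $k_g$ of the sets $E_i$. Sum over $i$, and
use the minimality of $m$ and the Cauchy--Schwarz inequality:
\[
 0\ge(n-\|k\|_1)|D|-\sum_gk_g|D_{J_g}|-2\sqrt K\,n
 \ge\Delta|D|-2\sqrt K\,n .
\]

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:quantile}.}
Put $A=2n/\Delta(k)\ge2$ and $\sigma_j=s_j(k_j)$. Since
$n-2k_j\ge\Delta(k)>0$, we have $k_j\le n-2$, so the rule is well defined.
Lemma~\ref{lem:box}, with center $\widehat o$ and singleton blocks, gives
\begin{equation}\label{eq:center}
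 d_j(T_j(\z),\widehat o_j)\le\sigma_j\,d_w(T(\z),\widehat o)\le\sqrt K\,A\sigma_j .
\end{equation}
Suppose that $B(o,\rho)\subset M_j$ misses at most $k_j$ of the $z_{ij}$. The
one-factor case of Lemma~\ref{lem:box} gives
\[
 d_j(\widehat o_j,o)\le\frac{2n\rho}{n-2k_j}\le A\rho .
\]
Hence at least $n-k_j$ of the $z_{ij}$ lie within $(A+1)\rho$ of $\widehat o_j$,
and so $\sigma_j\le(A+1)\rho$. Combining these bounds,
\[
 d_j(T_j(\z),o)\le\{A+\sqrt K\,A(A+1)\}\rho\le2\sqrt K\,A^2\rho .
\]

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:capped}.}
The hypothesis implies $n>2b+1$, so $n-2b\ge2$ and the rule is well defined. Put
$A=2n/\Delta$ and
\[
 J=\{j:\tau s_j(b)<s_j(\ell)\}.
\]
By the definition of $\tau$, at most $b$ observations satisfy
$d_j(\widehat o_j,z_{ij})>\sigma_j$ for some $j\in J$. For each $j\notin J$, at
most $\ell$ observations satisfy this inequality. Apply Lemma~\ref{lem:box} with
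$J$ as one block, if it is nonempty, and with the remaining indices as singletons.
After padding with zeros, the vector of block counts is bounded coordinatewise by
$(b,\ell,\ldots,\ell)$. Hence \eqref{eq:center} holds with the present $A$ and
$\sigma_j$. Since $\sigma_j\le s_j(\ell)$ and $n-2\ell\ge\Delta$, the rest of the
preceding proof gives $\ell$-stability.

For resistance, fix a sample and replace at most $b$ observations. All bounds
below are uniform over the replacements. The one-factor case of
Lemma~\ref{lem:box} keeps each $\widehat o_j$ bounded. The distances from
$\widehat o_j$ to the retained observations, of which there are at least $n-b$,
are then bounded. Thus $s_j(b)$ is bounded above.

The ball $B(\widehat o_j,s_j(b))$ contains the $j$th components of at least
$n-2b\ge2$ retained observations. So $s_j(b)$ is at least half the smallest
distance between two $j$th components of the original sample. It follows that
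$\tau$ is bounded, and hence so is $\sigma_j\le\tau s_j(b)$. Now
\eqref{eq:center} bounds the estimate.

\medskip
\noindent\textbf{Proofs of Corollaries~\ref{cor:region} and~\ref{cor:frontier}.}
Combine Theorem~\ref{thm:nogo} with Theorem~\ref{thm:quantile}, and
Theorem~\ref{thm:conflict} with Theorem~\ref{thm:capped}. For $K=2$, each of the
two conditions in Corollary~\ref{cor:frontier} implies $b+\ell<n$. Their
equivalence then follows from
\[
 (n-b-\ell)^2-(b^2+\ell^2)=2(n-b)(n-\ell)-n^2 .
\]

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:calibrated}.}
Put $b=\lceil n/2\rceil-2\ge4$, and replace at most $b$ observations of a fixed
sample. As above, the marginal medians stay bounded. The scale $\widehat s_j$ lies
between the radial order statistics of ranks $\lceil n/2\rceil$ and
$\lfloor n/2\rfloor+1$. The second rank is at most $n-b$, so $\widehat s_j$ is
bounded above. The ball $B(\widehat o_j,\widehat s_j)$ contains at least
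$\lceil n/2\rceil-b=2$ retained components, so $\widehat s_j$ is bounded away from
zero.

The weights therefore stay in a compact subset of $(0,\infty)^2$, as they do by
assumption for the other rules in the statement. The metrics $d_w$ are then
uniformly equivalent. Since $2b<n$, the one-factor case of Lemma~\ref{lem:box},
applied to the metric space $(\M,d_w)$, gives $b$-resistance. Finally,
\[
 2(n-b)(n-4)\le(n+4)(n-4)<n^2,
\]
so Corollary~\ref{cor:frontier} excludes $4$-stability.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:balanced}.}
We use the standard fact that $\log_p$ is $1$-Lipschitz on a Hadamard manifold.

(a) Let $D=d_1(p,o)$. The stated constant is at least one, so we may assume
$D>\rho$. Put $e=\log_p(o)/D$ and $c=(1-\rho^2/D^2)^{1/2}$, and let $G$ index the
$X_i$ in $B(o,\rho)$. For $i\in G$, the vector $\log_pX_i$ lies within $\rho$ of
$De$. Hence
\[
 \langle U_i,e\rangle\ge c|U_i|\ge c|U_i|^2 .
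\]
At most $\ell$ indices lie outside $G$, and $|U_i|\le1$. By \eqref{eq:balanced},
\[
 \ell\ge\sum_{i\in G}\langle U_i,e\rangle
 \ge c\sum_{i\in G}|U_i|^2
 \ge c\Bigl(\frac n2-\ell\Bigr).
\]
Thus $c\le2\eps/(1-2\eps)$, which gives $\rho^2/D^2\ge(1-4\eps)/(1-2\eps)^2$. The
argument for the second factor is the same.

(b) For small $\theta>0$, take the numbers
\[
 1,\qquad-(1-\theta),\qquad-\frac{\theta\ell}{n-2\ell},
\]
with multiplicities $\ell$, $\ell$ and $n-2\ell$. They lie in $[-1,1]$ and sum to
zero. Their sum of squares exceeds $n/2$, because it tends to $2\ell$ as
$\theta\to0$. Multiply them by a constant in $(0,1)$ to obtain $u_1,\ldots,u_n$
with $\sum_iu_i^2=n/2$. All multiplicities are even, so the signs of the nonzero
numbers $v_i=\pm(1-u_i^2)^{1/2}$ can be chosen with $\sum_iv_i=0$.

Let $\gamma_1$ and $\gamma_2$ be unit-speed geodesic lines in the two factors. For
any $r_i>0$, the observations
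\[
 z_i=(\gamma_1(r_iu_i),\gamma_2(r_iv_i))
\]
admit the solution $m=(\gamma_1(0),\gamma_2(0))$, $\alpha=1$. Given $\rho>0$,
choose the $r_i$ so that there are no ties and $|r_iu_i+1|\le\rho$ whenever
$u_i<0$. Then $B(\gamma_1(-1),\rho)$ contains at least $n-\ell$ of the $X_i$,
while $d_1(p,\gamma_1(-1))=1$. Since $\rho$ is arbitrary, no constant works.

(c) Replace $X_i$ by $\gamma_1(L+i)$ for $i\le b$, and leave all other components
unchanged. For large $L$ there are no ties. Suppose that solutions with $m\in S$
exist along a sequence $L\to\infty$. Pass to a subsequence on which
$(p,q)\to(p_\infty,q_\infty)$ and $\alpha\to\alpha_\infty\in[0,2]$.

If $\alpha_\infty=0$, then $|U_i|\to0$ for every $i>b$ with $Y_i\ne q_\infty$. At
most one index has $Y_i=q_\infty$. The last equation in \eqref{eq:balanced} then
gives $n/2\le b+1$, contrary to the hypothesis.

If $\alpha_\infty>0$, then $|U_i|\to1$ for $i\le b$. The vectors $\log_pX_i$,
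$i\le b$, have lengths tending to infinity and mutual distances at most $n$.
Therefore $|\sum_{i\le b}U_i|\to b$. By \eqref{eq:balanced} and the
Cauchy--Schwarz inequality,
\[
 \frac n2
 \ge\sum_{i\le b}|U_i|^2+\frac1{n-b}\Bigl|\sum_{i\le b}U_i\Bigr|^2
 \longrightarrow b+\frac{b^2}{n-b}=\frac{nb}{n-b}.
\]
This gives $b\le n/3$, again contrary to the hypothesis.

\end{document}
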